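# On the Statistical Price of Learning a State Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning (TD) can estimate the long-term advantage of an action from $n$ trajectories with mean squared error of order $H/n$, where the crossing time $H$ may be far shorter than the horizon. This presupposes a state representation that is both accurate and forgetful. We determine how much of the benefit remains when the representation must be learned. Suppose that one of $M\ge2$ candidates, each with at most $S$ states, has approximation error $\varepsilon$ and crossing time $H$, and that the mean horizon is at most $\bar T$. For bounded rewards and values, and at every sample size, the minimax mean squared error is

$$\min\Big\{1,\ \frac{\bar T}{n},\ \varepsilon^2+\Big(\frac Hn\Big)^{2/3},\ \varepsilon^2+\frac{SH\log M}{n}\Big\}$$

up to universal constants. The horizon can therefore still be avoided, but at the price of a factor $S$ that is due even with two candidates. The last term is attained by a new estimator, which discards groups of trajectories whose futures cancel under two representations at once.

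## 1 Introduction

The long-term effect of an action can be measured by randomizing the action and averaging the total reward that follows. The error of this direct estimate grows with the horizon. TD can do much better, and Cheikhi and Russo (2023) explained why. Trajectories that begin with different actions come to occupy the same states, after which their noise can be pooled or cancelled. When two actions are compared, the time needed for trajectories to cross takes the place of the horizon.

Whether two trajectories occupy the same state is a modelling decision. A state that records the whole history is always Markov, but its trajectories never cross. A state that records little makes them cross quickly, and may bias the estimate. Cheikhi and Russo end by asking how this tradeoff should be managed when the representation is learned from data.

It is not obvious that any benefit survives. Trusting a forgetful representation means trusting that the discarded past has no effect on the remaining reward. The natural check of this is as noisy as the direct estimate.

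**Our Contributions.** We answer the question for advantage estimation, with an arbitrary trajectory law and an arbitrary finite list $\Phi$ of $M$ representations.

1. **The tradeoff can be managed from data, with no dependence on the horizon.** A representation $\phi$ has an approximation error $\varepsilon_\phi$, a number of states $S_\phi$ and a crossing time $H_\phi$. Without knowing $\varepsilon_\phi$ or $H_\phi$, our estimator has error of order
$$\min_{\phi\in\Phi}\Big\{\varepsilon_\phi+\sqrt{S_\phi H_\phi\log(M\log n)/n}\Big\}$$
with high probability (Theorem 6.2).

2. **The price of learning is a factor $S\log M$.** We prove the minimax formula in the abstract (Theorem 7.1). For a known Markov representation, the number of states does not affect the large-sample rate $H/n$. With a second candidate it multiplies that rate. Until $n$ reaches order $H(S\log M)^3$, it is minimax optimal to ignore the states.

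3. **Discreteness matters.** With real-valued features, uncertainty between two one-dimensional candidates can raise the mean squared error from order $1/n$ to order $1/\sqrt n$ (Proposition 7.3).

**On the assumptions.** Rewards and values are bounded, and trajectories are independent. We assume no mixing, no lower bound on visit frequencies, and nothing about the observation space. The candidates need not be nested, and the poor ones may behave arbitrarily.

## 2 Related works

Comparisons of TD with direct estimation usually take the state as given. Grünewälder and Obermayer (2011) study unbiased estimation, and Cheikhi and Russo (2023) compute asymptotic variances. Mou and Qian (2024) prove finite-sample bounds that adapt to the well-visited part of a known Markov chain. Pan and Schölkopf (2026) study variance reduction by control variates. Duan and Wainwright (2022) and Cheikhi and Russo (2024) work with a fixed class of value functions.

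Another literature chooses among representations (Maillard et al., 2011; Jiang et al., 2015; Xie and Jiang, 2021; Amortila et al., 2024). It addresses control and off-policy learning, with guarantees that grow with the horizon or the diameter. These results do not say whether a learned representation can improve on direct estimation from on-policy data. We know of no earlier bound for that problem in terms of the crossing time, and no earlier identification of the factor $S$.

Several of our tools are borrowed. Pairwise comparisons and a factor $\log M$ appear in the estimation of linear functionals over unions of convex sets (Cai and Low, 2004). Our min–max rule follows Juditsky and Nemirovski (2020). Xie and Jiang (2021) also compare candidates in pairs, through the common refinement of two partitions; Section 5 shows why refinement fails here. Balancing marginal distributions without matching individuals is the idea behind fine balance (Rosenbaum et al., 2007). Our random offsets are suggested by shift-coupling (Aldous and Thorisson, 1993). Adaptation uses nested intervals (Lepskii, 1991; Devroye et al., 2016), and the lower bound uses the standard second-moment method for mixtures.

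## 3 Problem Formulation

### 3.1 Advantage estimation

A trajectory begins with a context $X_0$ and an action $A_0\in\{-1,+1\}$ chosen by an independent fair coin. It continues with rewards and observations $R_1,O_1,\dots,R_T,O_T$, where $T\ge1$ is the termination time. Set $R_t=0$ for $t>T$. The history $h_t$ contains everything seen through time $t$, and its value is

$$V(h_t)=\mathbb E\Big[\sum_{u>t}R_u\ \Big|\ h_t\Big].$$

No Markov property is imposed. We assume throughout that

$$\mathbb E[T]<\infty,\qquad |R_t|\le1,\qquad |V(h_t)|\le1. \tag{1}$$

The total reward can still have variance of order $\mathbb E[T]$.

Given $n$ independent trajectories, with actions $a_1,\dots,a_n$, we estimate the advantage

$$\mathbb A=\mathbb E[A_0V(h_0)].$$

This is half the difference between the mean total rewards of the two actions.

### 3.2 State representations

A *representation* $\phi$ assigns one of $S_\phi$ states to each history $h_t$ with $1\le t<T$. We write $\phi_t\in\mathbb R^{S_\phi}$ for the indicator vector of that state, and put $\phi_t=0$ for $t\le0$ and for $t\ge T$.

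**Definition 3.1 (Approximation error).** A *predictor* consists of a vector $v\in[-1,1]^{S_\phi}$ and nonnegative matrices $K_1,K_2,\dots$ with column sums at most one. Its error on a trajectory is

$$e=\sup_{t\ge1}\ \max\Big\{|V(h_t)-v^\top\phi_t|,\ \sup_{m\ge1}\big\|\mathbb E[\phi_{t+m}\mid h_t]-K_m\phi_t\big\|_1\Big\}\in[0,2].$$

The approximation error $\varepsilon_\phi$ is the minimum of $\mathbb E[e]$ over predictors.

The minimum exists by compactness and Fatou's lemma. It measures how well the current state stands in for the history when predicting value and future states. Call $\phi$ *Markov* if the law of $(R_{t+1},\phi_{t+1})$ given $h_t$ depends only on $\phi_t$, for $t\ge1$. In that case $\varepsilon_\phi=0$, with $K_m$ the $m$-step transition matrix.

**Definition 3.2 (Crossing time).**

$$H_\phi=\max\Big\{1,\ \sup_{m\ge1}\Big\|\sum_{t=1}^m\mathbb E[A_0\phi_t]\Big\|_1\Big\}.$$

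To explain the name, let $\phi$ be Markov, and let $\eta_+,\eta_-$ be the vectors of expected visit counts under the two actions. The sum above equals $\frac12(I-K_m)(\eta_+-\eta_-)$. The supremum therefore lies between $\frac12\|\eta_+-\eta_-\|_1$ and $\|\eta_+-\eta_-\|_1$.

Suppose trajectories under the two actions can be halted at stopping times $\tau_+,\tau_-\ge1$ so that their states have the same law. Later visits then cancel in expectation, which gives $H_\phi\le\mathbb E[\tau_++\tau_-]$. The two stopping times need not be equal.

The distance $\|\eta_+-\eta_-\|_1$ is also the quantity through which Cheikhi and Russo bound TD's variance. They define crossing through arbitrary couplings. We use Definition 3.2 because crossing in that wider sense does not control the distance. For example, let the actions lead to states $x$ and $x'$. Each of these moves to the other with probability $1/2$, and otherwise enters its own long corridor. Under one coupling exactly one trajectory switches, so the paths meet at once. Yet the corridor of $x$ is entered with probability $2/3$ under one action and $1/3$ under the other.

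## 4 Algorithms

### 4.1 Direct approach: truncated Monte Carlo

Monte Carlo (MC) averages $a_i\sum_tR^i_t$. For a truncated version, fix an integer $L$, draw independent *offsets* $b_i$ uniformly from $\{0,\dots,L-1\}$, and average $a_i\sum_{t\le L-b_i}R^i_t$. Neither estimator uses a representation.

### 4.2 Indirect approach: cycle cancellation

The following procedure takes two representations $\phi,\psi$ and an integer $L$. It is designed to be valid if either representation is accurate.

Draw offsets as above and replay the data on a common clock, on which trajectory $i$ has age $k-b_i$ at tick $k$. For $k=1,\dots,L$:

1. **Advance.** Each unretired trajectory of age at least one takes its next step and adds $a_iR^i_{k-b_i}/n$ to a running total. Those that terminate are retired. The others that stepped are called *active*.
2. **Build a graph.** Place the states of $\phi$ on the left and those of $\psi$ on the right. Each active trajectory is an edge joining its two current states. It points right if $a_i=+1$ and left if $a_i=-1$.
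3. **Cancel.** While the graph has a directed cycle, choose one by a fixed rule, delete its edges, and retire their trajectories.

The final total is the estimate $\hat{\mathbb A}_{\phi\psi}$.

A directed cycle enters each vertex as often as it leaves. The trajectories on it therefore satisfy

$$\sum_{i\in\text{cycle}}a_i\phi^i_{k-b_i}=0,\qquad \sum_{i\in\text{cycle}}a_i\psi^i_{k-b_i}=0. \tag{2}$$

Their remaining values cancel if value is a function of either state.

The run also records the *imbalance* of $\phi$ at each tick, and a weighted average of its size:

$$u^\phi_k=\frac1n\sum_{i\text{ active}}a_i\phi^i_{k-b_i},\qquad D^\phi=\frac12\|u_L^\phi\|_1+\frac1{2L}\sum_{k=1}^L\|u_k^\phi\|_1 .$$

By (2), $u_k^\phi$ is the same before and after step 3. Define $u_k^\psi$ and $D^\psi$ in the same way.

### 4.3 Combining the candidates

Fix a target accuracy $r\in(0,1]$ and a confidence parameter $\ell\ge1$. For each unordered pair $\{\phi,\psi\}$ from $\Phi$, including $\phi=\psi$, make one run with

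$$L=\Big\lceil\frac{nr}{\ell\,\min(S_\phi,S_\psi)}\Big\rceil .$$

Reject $\phi$ if $D^\phi>5r$ in any of its runs. Writing $\Phi'$ for the set of survivors, return

$$\hat{\mathbb A}(r,\ell)=\min_{\phi\in\Phi'}\max_{\psi\in\Phi'}\hat{\mathbb A}_{\phi\psi},$$

or zero if $\Phi'$ is empty. The procedure never commits to one representation.

## 5 Intuition: two forgetful states can remember together

**Why refinement fails.** Let the observations $O_t$ be independent fair signs, with pure-noise rewards and geometric termination. Let one candidate state be $O_t$ and the other be $A_0O_t$. Each is Markov and independent of the action, so each has crossing time one. Together, however, they reveal the action at every step. TD on their common refinement never pools across actions, and its variance grows with the horizon.

In this example no two trajectories with opposite actions agree under both candidates. Four trajectories can still cancel, one for each value of $(A_0,O_t)$, because they form a directed cycle.

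In general, an acyclic graph splits into paths, and each path has at most $2S$ edges. The number of trajectories left after cancellation is thus at most a multiple $S$ of the number forced by the two separate imbalances.

**Why the factor $S$ is real.** A customer has a loyalty level, uniform on $d$ values, and stays for $\Lambda$ periods on average. A promotion raises the *displayed* level by one. Spending is linear either in the original level or in the displayed level.

Both candidate states are forgetful. Even for the displayed level, the treated and untreated distributions differ only at their endpoints, so $H\approx\Lambda/d$. But the two explanations disagree about the whole effect of the promotion. Telling them apart requires comparing treated and untreated customers over their lifetimes. That comparison has variance of order $\Lambda/n\approx dH/n$.

## 6 Balancing accuracy and forgetting

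Throughout, $\Phi$ is a fixed list of $M$ representations.

**Theorem 6.1.** *Suppose some $\phi\in\Phi$ satisfies $\varepsilon_\phi+\sqrt{S_\phi H_\phi\ell/n}\le r$. Then*

$$\mathbb P\big(|\hat{\mathbb A}(r,\ell)-\mathbb A|>30r\big)\le4Me^{-\ell}.$$

Running the procedure at several accuracies removes the need to choose $r$.

**Theorem 6.2 (Oracle inequality).** *Let $\delta\in(0,1)$ and $\ell=\log(4M\log_2(2n)/\delta)$. There is an estimator, depending only on the data, $\Phi$ and $\delta$, with the following property. Under every law satisfying (1), with probability at least $1-\delta$,*

$$|\hat{\mathbb A}-\mathbb A|\le120\min_{\phi\in\Phi}\Big\{\varepsilon_\phi+\sqrt{\frac{S_\phi H_\phi\,\ell}{n}}\Big\}.$$

The theorem identifies the statistical cost of a learned representation as its number of states times its crossing time. The estimator balances this cost against approximation error automatically. Neither term is multiplied by the horizon, and there is no minimum sample size.

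**Pooling across contexts.** TD also gains by sharing data among many initial conditions. This benefit survives on average over contexts. Let $\mathbb A(x)=\mathbb E[A_0V(h_0)\mid X_0=x]$ and $\|g\|=\mathbb E|g(X_0)|$, and set

$$\bar H_\phi=\max\Big\{1,\ \sup_m\mathbb E\Big\|\sum_{t=1}^m\mathbb E[A_0\phi_t\mid X_0]\Big\|_1\Big\}.$$

**Corollary 6.3.** *Let $g_1,\dots,g_N$ map contexts to $[-1,1]$ and be independent of the data. Put $\ell=\log(8MN^3\log_2(2n)/\delta)$. One can select $\hat g$ among them so that, with probability at least $1-\delta$,*

$$\|\hat g-\mathbb A(\cdot)\|\le3\min_j\|g_j-\mathbb A(\cdot)\|+244\min_{\phi\in\Phi}\Big\{\varepsilon_\phi+\sqrt{S_\phi\bar H_\phi\ell/n}\Big\}.$$

For instance, the $g_j$ can be TD estimates computed from a separate sample, one for each representation. The selected estimate competes with the best of them. The cost of selection involves the total sample size and has no factor for the number of contexts.

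## 7 The price of learning the representation

For a list $\Phi$, let $\mathcal P(\Phi)$ contain the laws that satisfy (1), have $\mathbb E[T]\le\bar T$, and admit some $\phi\in\Phi$ with $\varepsilon_\phi\le\varepsilon$ and $H_\phi\le H$. Define

$$\mathcal R=\sup_\Phi\ \inf_{\hat{\mathbb A}}\ \sup_{P\in\mathcal P(\Phi)}\mathbb E_P\big[(\hat{\mathbb A}-\mathbb A)^2\big].$$

The outer supremum is over observation spaces and lists of at most $M$ representations with at most $S$ states each. The estimator knows the list and all the bounds. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide only universal constants.

**Theorem 7.1 (Minimax rate).** *For all $n\ge1$, $M\ge2$, $S\ge2$, $H\ge1$, $\bar T\ge2$ and $\varepsilon\ge0$,*

$$\mathcal R\asymp\min\Big\{1,\ \frac{\bar T}n,\ \varepsilon^2+\Big(\frac Hn\Big)^{2/3},\ \varepsilon^2+\frac{SH\log M}{n}\Big\}.$$

*The lower bound holds even when the observations form a finite Markov reward process and each candidate aggregates its states.*

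The four terms are attained by the zero estimate, MC, truncated MC and cycle cancellation, respectively. The next result gives the benchmark for a known representation.

**Proposition 7.2.** *If $M=1$, $\varepsilon=0$ and $n\ge S^2$, then $\mathcal R\lesssim H/n$.*

Consider a long horizon and $\varepsilon=0$. When $n\ge H(S\log_2M)^3$, learning the representation changes the rate from $H/n$ to $SH\log M/n$. Going from one candidate to two costs a factor $S$, while all further candidates cost only a logarithm. Below that sample size, no use of the states improves on truncated MC by more than a constant in the worst case.

**Function approximation.** The number of states cannot be replaced by the dimension of a feature vector.

**Proposition 7.3.** *For each $n\ge2$ there are laws $P_0,P_1$ satisfying (1), and scalar features $f^0,f^1$ with values in $[0,1]$, such that:*

- *Under $P_j$, the feature $f^j$ is a Markov state and the value is proportional to it. Linear TD with this feature estimates $\mathbb A$ with mean squared error $\lesssim1/n$.*
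- *Every estimator has mean squared error $\gtrsim1/\sqrt n$ under $P_0$ or $P_1$.*

**Time-dependent states.** In finite-horizon problems it is wasteful to count a new copy of each state in every period. We can instead let the predictor depend on time.

**Proposition 7.4.** *Allow predictors $v_t,K_{t,m}$ in Definition 3.1, and replace Definition 3.2 by $H_\phi=\max\{1,\sum_t\|\mathbb E[A_0\phi_t]\|_1\}$. Then Theorems 6.1, 6.2 and 7.1 still hold, with all offsets set to zero in the cancellation runs.*

*If also $T$ is deterministic and exactly half the trajectories receive each action, Theorems 6.1 and 6.2 require (1) only after subtracting a deterministic constant from each period's reward.*

Here $S_\phi$ counts states per period. The second statement allows values that grow with the horizon, provided their spread within each period is bounded.

## 8 Open questions

Theorem 7.1 concerns the hardest list of a given size. Particular lists can be easier, and we do not give a sharp rate for each one. Our procedure also makes order $M^2$ runs, so it is impractical for a large parameterized family. Can the same guarantee be obtained from an optimization oracle for the family? Finally, Proposition 7.3 shows that dimension alone does not control the cost of learning real-valued features. It would be useful to know which geometric property does.

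## Appendix A: Proofs

Let $\Delta_t=R_t+V(h_t)-V(h_{t-1})$. Given $h_{t-1}$, this variable has mean zero and lies in an interval of length four. Its conditional variance is at most four, and Hoeffding's lemma gives $\mathbb E[e^{\lambda\Delta_t}\mid h_{t-1}]\le e^{2\lambda^2}$. For every time $\tau$,

$$\sum_{t=1}^\tau R_t=V(h_0)+\sum_{t=1}^\tau\Delta_t-V(h_\tau). \tag{3}$$

### A.1 Analysis of one run

Fix $\phi,\psi$ and $L$. Let $\kappa_i$ be the tick at which trajectory $i$ is retired, with $\kappa_i=L$ if it never is. Let $\tau_i=\kappa_i-b_i\ge1$ be its age at that tick. Let $N_k$ be the number of trajectories still active after step 3 of tick $k$.

For $j\ge0$, let $\mathcal G^i_j$ be generated by $b_i$ and $h^i_{\max(j-b_i,0)}$, and let $\mathcal G^i_{-1}$ be trivial. Put $\mathcal G_j=\bigvee_i\mathcal G_j^i$. We use two facts.

- The run through tick $j$, and the set of trajectories that step at tick $j+1$, are $\mathcal G_j$-measurable.
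- Given $\mathcal G_j$, the trajectories with their offsets are independent, and the conditional law of the $i$th depends only on $\mathcal G^i_j$.

Fix a predictor attaining $\varepsilon_\phi$. Let $e_i$ be its error on trajectory $i$, and put $\hat e=\frac1n\sum_ie_i$.

**Lemma A.1.** $N_k\le n\min(S_\phi,S_\psi)\big(\|u_k^\phi\|_1+\|u_k^\psi\|_1\big)$.

*Proof.* The remaining graph is acyclic and has $N_k$ edges. The sum over its vertices of $|\text{outdegree}-\text{indegree}|$ is $n(\|u_k^\phi\|_1+\|u_k^\psi\|_1)$.

A maximal directed path starts at a vertex with no incoming edge and ends at a vertex with no outgoing edge. Deleting it lowers that sum by exactly two. Repeating this splits the edges into $\frac n2(\|u_k^\phi\|_1+\|u_k^\psi\|_1)$ paths.

Every edge touches the smaller side of the graph, and a path uses at most two edges at any vertex. Each path therefore has at most $2\min(S_\phi,S_\psi)$ edges. ∎

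Cancellation makes the retirement times dependent. The next lemma shows that Hoeffding's bound is unaffected.

**Lemma A.2.** *Let $\xi_i\in[-1,1]$ be a function of trajectory $i$ and its offset, and put $\xi_{i,j}=\mathbb E[\xi_i\mid\mathcal G_j^i]$. For $1\le k\le L$ and all real $\lambda$,*

$$\mathbb E\exp\Big(\lambda\sum_i(\xi_{i,\kappa_i\wedge k}-\mathbb E\xi_i)\Big)\le e^{n\lambda^2/2}.$$

*Proof.* Consider

$$F_j=\prod_i\big(\cosh\lambda+\xi_{i,\kappa_i\wedge j}\sinh\lambda\big),\qquad -1\le j\le k.$$

Given $\mathcal G_j$, we know which factors have stopped. The increments of the others are independent and have mean zero. Hence $F_j$ is a martingale, and

$$\mathbb EF_k=\prod_i\big(\cosh\lambda+\mathbb E[\xi_i]\sinh\lambda\big).$$

For $|x|\le1$, convexity and Hoeffding's lemma give

$$e^{\lambda x}\le\cosh\lambda+x\sinh\lambda\le e^{\lambda x+\lambda^2/2}.$$

Apply the first inequality to the factors of $F_k$ and the second to the factors of $\mathbb EF_k$. ∎

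We now bound the imbalance of $\phi$, whatever the other representation does.

**Lemma A.3.** *With probability at least $1-e^{-\ell}$,*

$$D^\phi\le\frac{H_\phi}L+\hat e+\sqrt{\frac{2(S_\phi+\ell)}n}.$$

*Proof.* Fix $k\le L$. Define

$$m^i_j=\mathbb E[a_i\phi^i_{k-b_i}\mid\mathcal G^i_j],\qquad Z_k=\frac1n\sum_im^i_{\kappa_i\wedge k},\qquad z_k=\frac1n\sum_im^i_{-1}.$$

Since the offsets are uniform, $z_k=\frac1L\sum_{t=1}^k\mathbb E[A_0\phi_t]$. Thus $\|z_k\|_1\le H_\phi/L$.

To compare $Z_k$ with $u_k^\phi$, divide the trajectories into three groups.

- Those with $\kappa_i\ge k$ have $m^i_k=a_i\phi^i_{k-b_i}$. These terms sum to $nu_k^\phi$.
- Those retired by termination before tick $k$ contribute zero.
- Those retired in a cycle at a tick $j<k$ satisfy $\|m_j^i-a_iK_{k-j}\phi^i_{j-b_i}\|_1\le e_i$. The matrix $K_{k-j}$ is common to the cycle, so the predicted terms sum to zero by (2).

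It follows that $\|u_k^\phi-Z_k\|_1\le\hat e$.

For a sign vector $f\in\{-1,1\}^{S_\phi}$, apply Lemma A.2 to $\xi_i=a_if^\top\phi^i_{k-b_i}$. Summing over $f$ gives, for $\lambda>0$,

$$\mathbb E\exp\big(\lambda n\|Z_k-z_k\|_1\big)\le2^{S_\phi}e^{n\lambda^2/2}.$$

By convexity, the same bound holds for the average of the $\|Z_k-z_k\|_1$ under the weights that define $D^\phi$. By Markov's inequality, that average exceeds $x$ with probability at most $2^{S_\phi}e^{-nx^2/2}$. Take $x=\sqrt{2(S_\phi+\ell)/n}$. ∎

**Lemma A.4.** *Fix $Q>0$. With probability at least $1-2e^{-\ell}$, either $2n+\sum_kN_k>Q$ or*

$$|\hat{\mathbb A}_{\phi\psi}-\mathbb A|\le\frac{\sqrt{8Q\ell}}n+\|u_L^\phi\|_1+\hat e.$$

*Proof.* By (3), $n(\hat{\mathbb A}_{\phi\psi}-\mathbb A)=W-\sum_ia_iV(h^i_{\tau_i})$, where

$$W=\sum_i\big(a_iV(h_0^i)-\mathbb E[a_iV(h_0^i)]\big)+\sum_ia_i\sum_{t=1}^{\tau_i}\Delta^i_t.$$

By (2), $\sum_ia_i\phi^i_{\tau_i}=nu_L^\phi$. Replacing each $V(h^i_{\tau_i})$ by $v^\top\phi^i_{\tau_i}$ therefore gives

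$$\Big|\sum_ia_iV(h^i_{\tau_i})\Big|\le n\|u_L^\phi\|_1+n\hat e.$$

The sum $W$ has $G=n+\sum_i\tau_i=2n+\sum_{k<L}N_k$ terms. Reveal the first $n$ at tick zero and the rest tick by tick. The terms added at each tick are selected using the past. They are conditionally independent and centered, with range at most four.

Consequently $\mathbb E\exp(\lambda W-2\lambda^2G)\le1$ for every $\lambda$. Taking $\lambda=\pm x/(4Q)$ gives

$$\mathbb P(|W|>x,\ G\le Q)\le2e^{-x^2/(8Q)}.$$

Set $x=\sqrt{8Q\ell}$. ∎

### A.2 Proof of Theorem 6.1

Let $\phi$ satisfy the hypothesis. By Hoeffding's inequality, with probability at least $1-e^{-\ell}$,

$$\hat e\le\varepsilon_\phi+\sqrt{2\ell/n}\le1.5r.$$

Apply Lemmas A.3 and A.4 to the $M$ runs involving $\phi$, with $Q=42n^2r^2/\ell$. All these events hold together with probability at least $1-4Me^{-\ell}$. Assume that they do.

Consider the run of $\phi$ with $\psi$, and put $s=\min(S_\phi,S_\psi)$. The hypothesis gives $nr/(\ell s)\ge H_\phi/r\ge1$. Hence

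$$H_\phi/L\le r,\qquad L\le2nr/(\ell s).$$

Also $\sqrt{2(S_\phi+\ell)/n}\le2\sqrt{S_\phi\ell/n}\le2r$. Lemma A.3 now gives $D^\phi\le4.5r$ in every run, so $\phi$ survives.

If $\psi$ survives too, then $D^\phi,D^\psi\le5r$, and Lemma A.1 gives

$$\sum_kN_k\le ns\cdot20rL\le40n^2r^2/\ell.$$

Since $r^2\ge\ell/n$, we have $2n+\sum_kN_k\le Q$. Moreover $\|u_L^\phi\|_1\le10r$. Lemma A.4 yields

$$|\hat{\mathbb A}_{\phi\psi}-\mathbb A|\le(\sqrt{336}+10+1.5)\,r\le30r\qquad\text{for every }\psi\in\Phi'.$$

Finally, the pair estimates are symmetric and $\phi\in\Phi'$, so

$$\min_{\psi\in\Phi'}\hat{\mathbb A}_{\phi\psi}\le\hat{\mathbb A}(r,\ell)\le\max_{\psi\in\Phi'}\hat{\mathbb A}_{\phi\psi}.\qquad∎$$

### A.3 Proof of Theorem 6.2

We first describe a rule that is used again in Section A.5. Given $r_0>0$ and parameters $\ell_j\ge1$, put $r_j=2^jr_0$ for $j\ge0$ and

$$I_j=\begin{cases}\big[\hat{\mathbb A}(r_j,\ell_j)-30r_j,\ \hat{\mathbb A}(r_j,\ell_j)+30r_j\big],&r_j\le1,\\ [-1,1],&r_j>1.\end{cases}$$

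Find the least $j$ for which $\bigcap_{j'\ge j}I_{j'}$ is nonempty, and return the midpoint of this intersection. Then, for any $j$,

$$\mathbb A\in I_{j'}\ \text{ for all }j'\ge j\quad\Longrightarrow\quad|\hat{\mathbb A}-\mathbb A|\le60r_j, \tag{4}$$

because both $\hat{\mathbb A}$ and $\mathbb A$ lie in $I_j$.

For the theorem, take $r_0=n^{-1/2}$ and $\ell_j=\ell$. At most $\log_2(2n)$ levels have $r_j\le1$. Let $r^*\ge r_0$ be the minimum in the statement. By Theorem 6.1 and a union bound, with probability at least $1-\delta$ every interval with $r_j\ge r^*$ contains $\mathbb A$. The smallest such $r_j$ is at most $2r^*$, so (4) completes the proof. ∎

### A.4 Proof of Corollary 6.3

We use minimum-distance selection, as in Devroye and Lugosi (2001). Let $\Omega$ consist of the at most $N^2$ functions $\operatorname{sign}(g_j-g_k)$, with $\operatorname{sign}(0)=1$. Let $r^*$ be the minimum over $\Phi$ in the statement.

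For $\omega\in\Omega$, relabel the action as $A_0\omega(X_0)$. This is again a fair coin independent of the context. The relabelled problem has advantage $\mathbb E[\omega(X_0)\mathbb A(X_0)]$, the same approximation errors, and crossing times at most $\bar H_\phi$. Let $\hat{\mathbb A}_\omega$ be the estimate from Theorem 6.2 with failure probability $\delta/(2N^2)$.

Choose $\hat g$ to minimize

$$\hat\rho(g)=\max_{\omega\in\Omega}\Big|\hat{\mathbb A}_\omega-\frac1n\sum_i\omega(X_0^i)g(X_0^i)\Big|.$$

Its population version is $\rho(g)=\max_\omega|\mathbb E[\omega(X_0)(\mathbb A(X_0)-g(X_0))]|$, which is at most $\|g-\mathbb A(\cdot)\|$.

By Hoeffding's inequality, the at most $N^3$ sample averages are all within $\sqrt{2\ell/n}\le2r^*$ of their means, except with probability $\delta/2$. So with probability at least $1-\delta$, we have $|\hat\rho(g_j)-\rho(g_j)|\le122r^*$ for all $j$. On that event, since $\operatorname{sign}(\hat g-g_j)\in\Omega$,

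$$\|\hat g-g_j\|\le\rho(\hat g)+\rho(g_j)\le2\rho(g_j)+244r^*.$$

The triangle inequality finishes the proof. ∎

### A.5 Proof of Theorem 7.1: upper bound

The zero estimate has squared error at most one. MC is unbiased, and by (3) its variance is at most $(1+4\bar T)/n$.

For truncated MC, (3) shows that the bias is $-\frac1L\sum_{t=1}^L\mathbb E[A_0V(h_t)]$. Replacing $V(h_t)$ by $v^\top\phi_t$ bounds its magnitude by $H/L+\varepsilon$. Each summand of the estimator has second moment at most $8+8L$. The mean squared error is therefore at most

$$(H/L+\varepsilon)^2+16L/n.$$

With $L=\lceil(nH^2)^{1/3}\rceil$, this is $\lesssim\varepsilon^2+(H/n)^{2/3}$.

For the last term, use the rule of Section A.3 with

$$r_0=\varepsilon+\sqrt{SH\log(4M)/n},\qquad\ell_j=4^j\log(4M).$$

Theorem 6.1 applies at every level with $r_j\le1$, so $\mathbb P(\mathbb A\notin I_j)\le4Me^{-\ell_j}\le e^{1-4^j}$. Apply (4) at the level just above the last interval that misses $\mathbb A$, or at level zero if none does. This gives

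$$\mathbb E(\hat{\mathbb A}-\mathbb A)^2\le(60r_0)^2\Big(1+\sum_{j\ge0}4^{j+1}e^{1-4^j}\Big)\lesssim\varepsilon^2+\frac{SH\log M}n.\qquad∎$$

### A.6 Proof of Theorem 7.1: lower bound

**Construction.** Fix an integer $d\ge1$ and real numbers $\Lambda\ge1$, $\beta\in[0,1/2]$ and $p\in[1/\log_2M,1]$. Put $q=d/p$.

The context is constant and $R_1=0$. The first observation is $(A_0,Y_0,B_1,\dots,B_{M-1})$. Here $Y_0$ is uniform on $\{0,\dots,d-1\}$, each $B_j$ is Bernoulli$(p)$, and all coordinates are independent. For $1\le j<M$, define

$$Y_j=Y_0+\mathbf 1\{A_0=+1,\ B_j=1\}.$$

For $0\le j<M$, candidate $\phi^j$ has state $Y_j$, so it uses at most $d+1$ states.

Under the law $P_j$, each later step gives a reward $\pm1$ with mean $\beta Y_j/(d\Lambda)$. Independently of the reward, the step terminates the trajectory with probability $1/\Lambda$. Otherwise the observation repeats.

Under $P_j$ the candidate $\phi^j$ is Markov, intermediate histories have value $\beta Y_j/d$, and $\mathbb E[T]=1+\Lambda$. In particular (1) holds. For $j\ge1$, the laws of $Y_j$ under the two actions differ only at $0$ and $d$, by $p/d$ at each. For $j=0$ they agree. Hence

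$$H_{\phi^j}\le\max\{1,\Lambda/q\}.$$

The advantage is zero under $P_0$, and equals $J=\beta/(2q)$ under every other $P_j$.

**Lemma A.5.** *If $J^2\le\Lambda/(6n)$, every estimator has mean squared error at least $J^2/9$ under some $P_j$.*

*Proof.* For $j\ge1$, let $\mathcal L_j$ be the likelihood ratio of one trajectory under $P_j$ against $P_0$. It equals one unless $A_0=+1$ and $B_j=1$. Given the first observation, it has $P_0$-mean one.

When $A_0=+1$ and $B_j=1$, each reward mean is shifted by $\beta/(d\Lambda)$ from a value in $[0,1/2]$. One step thus multiplies the second moment of $\mathcal L_j$ by at most $1+z$, where $z=\frac43\beta^2/(d\Lambda)^2$. The number of such steps is geometric with mean $\Lambda$, and $\Lambda z\le1/3$. The conditional second moment is therefore at most

$$\frac{1+z}{1-(\Lambda-1)z}\le\frac1{1-\Lambda z}\le1+\frac{2\beta^2}{d^2\Lambda}.$$

Two ratios $\mathcal L_j,\mathcal L_k$ coincide when $B_j=B_k=1$, and otherwise at least one of them equals one. It follows that

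$$\mathbb E_0[\mathcal L_j\mathcal L_k]\le1+\frac{4J^2}\Lambda\quad(j\ne k),\qquad\mathbb E_0[\mathcal L_j^2]\le1+\frac{4J^2}{p\Lambda}.$$

Since $4nJ^2/\Lambda\le\log2$, the $n$th powers of these bounds are at most $2$ and $2^{1/p}\le M$, respectively.

Let $\bar P$ be the uniform mixture of the $n$-sample laws under $P_1,\dots,P_{M-1}$. Its likelihood ratio against the $n$-sample law under $P_0$ has second moment at most $2+M/(M-1)\le4$.

Suppose an estimator has mean squared error at most $\rho^2$ under every $P_j$. Cauchy–Schwarz under $P_0$ gives $|\mathbb E_{\bar P}\hat{\mathbb A}|\le2\rho$, while $|\mathbb E_{\bar P}\hat{\mathbb A}-J|\le\rho$. Thus $\rho\ge J/3$. ∎

**Choice of parameters.** Let

$$q_0=\max\Big\{1,\ \min\big\{(n/H)^{1/3},\ (S-1)\log_2M\big\}\Big\}.$$

If $q_0\le S-1$, take $d=\lfloor q_0\rfloor$ and $p=1$. Otherwise take $d=S-1$ and $p=d/q_0$. In both cases $p$ is admissible, $d+1\le S$, and $q_0/2\le q\le q_0$. Set

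$$\Lambda=\min\{\bar T/2,\ qH\},\qquad J^2=\min\Big\{\frac1{16q^2},\ \frac\Lambda{6n}\Big\},\qquad\beta=2qJ.$$

Then $\Lambda\ge1$ and $\beta\le1/2$, and every $P_j$ belongs to $\mathcal P(\Phi)$, even for $\varepsilon=0$.

If $n\ge H$, then $q^{-2}\ge(H/n)^{2/3}$ and $qH/n\gtrsim\min\{(H/n)^{2/3},SH\log M/n\}$. If $n<H$, then $q=1$ and $J^2\gtrsim\min\{1,\bar T/n\}$. In either case, Lemma A.5 gives

$$\mathcal R\gtrsim\min\Big\{1,\ \frac{\bar T}n,\ \Big(\frac Hn\Big)^{2/3},\ \frac{SH\log M}n\Big\}. \tag{5}$$

For the dependence on $\varepsilon$, use the construction with two laws, $d=p=1$, $\Lambda=\bar T/2$, and

$$\beta=\min\{\varepsilon,\ 1/2,\ \sqrt{\Lambda/(6n)}\}.$$

Under both laws, the constant representation $\phi^0$ has crossing time one and predicts its own future exactly. Taking $v=0$ gives value error at most $\beta\le\varepsilon$. Both laws therefore belong to $\mathcal P(\{\phi^0\})$, and Lemma A.5 gives

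$$\mathcal R\gtrsim\min\{1,\ \bar T/n,\ \varepsilon^2\}. \tag{6}$$

Adding (5) and (6) proves the lower bound. ∎

### A.7 Proof of Proposition 7.2

We use batch TD on the staggered clock, written in terms of weights. Take $L=\lceil\sqrt{nH}\rceil$. Trajectory $i$ starts with weight $a_i$, and each of its steps adds its weight times its reward, divided by $n$, to the estimate. No trajectory is cancelled. Instead, after each tick, the active trajectories in each state replace their weights by their common average. Weights stay in $[-1,1]$.

Let $U_k(x)$ and $C_k(x)$ be the total weight and the number of active trajectories in state $x$ at tick $k$. Fix $k$ and a vector $f$, and consider

$$\sum_i(\text{weight of }i\text{ after tick }j)\cdot\mathbb E[f^\top\phi^i_{k-b_i}\mid\mathcal G^i_j],\qquad 0\le j\le k.$$

Because $\varepsilon_\phi=0$, averaging within a state leaves this sum unchanged. It is therefore a martingale that ends at $f^\top U_k$. Its increments have variance no larger than they would if all weights stayed equal to $a_i$. Hence

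$$\|\mathbb EU_k\|_1\le nH/L,\qquad\operatorname{Var}(f^\top U_k)\le\sum_i\mathbb E(f^\top\phi^i_{k-b_i})^2. \tag{7}$$

Fix $x$, drop it and $k$ from the notation, and suppose $c=\mathbb EC>0$. Both $U$ and $C$ have variance at most $c$, and $|U|\le C$. With the convention $0/0=0$, Chebyshev's inequality gives

$$\mathbb E[U^2/C]\le\frac2c\,\mathbb EU^2+\frac c2\,\mathbb P(C<c/2)\le2|\mathbb EU|+4.$$

So the squared weights of the active trajectories after any tick have expected sum at most $2nH/L+4S$.

Telescoping as in (3) gives $n(\hat{\mathbb A}-\mathbb A)=W-v^\top U_L$. Here $W$ is the sum of the centered initial values and the weighted variables $\Delta^i_t$. Orthogonality of these terms and (7) give

$$\mathbb EW^2\le5n+8nH+16LS,\qquad\mathbb E(v^\top U_L)^2\le(nH/L)^2+n.$$

Both are $\lesssim nH$ when $n\ge S^2$. ∎

### A.8 Proof of Proposition 7.3

Use the construction of Section A.6 with $M=2$, $p=1$, $d=\lceil n^{1/4}\rceil$, $\Lambda=d^2$, and

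$$J^2=\min\Big\{\frac1{16d^2},\ \frac{d^2}{6n}\Big\}\ge\frac1{64\sqrt n}.$$

Lemma A.5 gives the lower bound. Put $f^j=Y_j/d$, so that intermediate values under $P_j$ equal $\beta f^j$.

Work under $P_j$. Let $f_i$ be the value of $f^j$ on trajectory $i$, and let $G_i$ be that trajectory's total reward. The feature is constant until termination, so the linear TD equation telescopes to $\sum_if_i(G_i-\hat\theta f_i)=0$. The advantage estimate is $\hat\theta\bar f$, where $\bar f=\frac1n\sum_ia_if_i$. It is zero if all the $f_i$ vanish.

Given the $a_i$ and $f_i$, this estimate has mean $\beta\bar f$ and variance at most $4\Lambda\bar f^2/\sum_if_i^2$. We use three facts.

- The variable $\beta\bar f$ is unbiased for $\mathbb A$, with variance at most $1/n$, and $\mathbb E\bar f^2\le d^{-2}+n^{-1}$.
- Since $d\ge2$, we have $\mathbb Ef_i^2\ge1/8$. Hoeffding's inequality gives $\mathbb P(\sum_if_i^2<n/16)\le e^{-n/128}$.
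- By Cauchy–Schwarz, $\bar f^2/\sum_if_i^2\le1/n$.

The mean squared error is therefore at most

$$\frac1n+\frac{64\Lambda}n\Big(\frac1{d^2}+\frac1n\Big)+\frac{4\Lambda}ne^{-n/128}\lesssim\frac1n.\qquad∎$$

### A.9 Proof of Proposition 7.4

With zero offsets, the trajectories in a cycle all have the same age. The cancellations in Lemmas A.3 and A.4 thus remain valid with $K_{j,k-j}$ and $v_j$.

The only other change is that now $z_k=\mathbb E[A_0\phi_k]$, so $\sum_k\|z_k\|_1\le H_\phi$. For $k<L$,

$$\|z_L\|_1\le\|K_{k,L-k}z_k\|_1+\varepsilon_\phi\le\|z_k\|_1+\varepsilon_\phi.$$

Averaging over $k\le L$ gives $\|z_L\|_1\le H_\phi/L+\varepsilon_\phi$. This adds $\varepsilon_\phi/2$ to the bound in Lemma A.3. In Section A.2 the bound $4.5r$ becomes $5r$, so $\phi$ still survives. The remaining upper-bound arguments, including that for truncated MC, are unchanged.

In the lower-bound construction, the vectors $\mathbb E[A_0\phi_t]$ are nonnegative multiples of one vector. The two definitions of crossing time therefore agree there.

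For the second statement, the proofs of Theorems 6.1 and 6.2 use only the independence of the trajectories and their average law. They therefore apply to an even split of the actions. Each cycle contains equally many trajectories of each sign, and termination is simultaneous. So equally many trajectories of each sign step at every tick. Subtracting a constant from a period's reward then changes neither the estimates nor $\mathbb A$. ∎
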